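\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\CE}{C_{\mathrm{sum}}^{\mathrm E}}
\newcommand{\CA}{C_{\mathrm{sum}}^{\mathrm A}}
\newcommand{\CNS}{C_{\mathrm{sum}}^{\mathrm{NS}}}
\newcommand{\Kc}{\mathsf K}
\newcommand{\uo}{\mathsf u}
\newcommand{\ho}{\mathsf h}
\newcommand{\go}{\mathsf g}
\newcommand{\mo}{\mathsf m}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
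\newcommand{\dd}{\mathrm d}
\begin{document}
\title{Treating Interference as Noise with Entangled Transmitters: The Exact Asymptotic Gain near Regular Product Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treating interference as noise (TIN) achieves the sum capacity of every discrete memoryless interference channel sufficiently close to a product of strictly positive, full-row-rank links. We ask whether this stability survives when the transmitters share entanglement. Suppose that the capacity-achieving input of each reference link has full support, as it does for binary inputs. We prove that, as the channel approaches the reference, unlimited entanglement among the transmitters increases the sum capacity by $(1+o(1))\delta^2/(2\ln(1/\delta))$ nats. Here $\delta$ is an explicit single-letter measure of the interaction among the inputs. The gain is exactly zero if $\delta=0$, and it is positive for almost every channel near the reference. Extending the entanglement to the receivers does not change the order of the gain, whereas non-signaling correlations among the transmitters raise it to $\delta^2$. The converse combines a classical genie with a weak quantum probe of each codeword. It rests on a relative-entropy comparison between a pure-state channel and a classical channel that holds at every blocklength.
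\end{abstract}
\begin{IEEEkeywords}
Interference channel, treating interference as noise, sum capacity, entanglement, non-signaling correlations, genie-aided converse, perturbation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{hen} interference is weak enough, a receiver loses nothing in sum rate by ignoring its structure. For Gaussian channels this was proved by genie-aided converses in \cite{SKC,AV,MK}. Qu, Fan, Chen, Wang, and Dong \cite{QFCWD} recently established a finite-alphabet counterpart. They call a product of noninterfering links regular if every link is strictly positive and has full row rank. They show that treating interference as noise (TIN) achieves the sum capacity throughout a neighborhood of every such product.

Their converse uses the independence of the transmitted codewords. Shared randomness is harmless, since one can condition on it. Shared entanglement cannot be removed in this way, and it is known to help on some classical networks. Quek and Shor \cite{QS} studied quantum and superquantum enhancements of interference channels built from the CHSH game. Leditzky, Alhejji, Levin, and Smith \cite{LALS} turned nonlocal games into multiple-access channels on which entangled senders outperform classical ones. Pereg, Deppe, and Boche \cite{PDB} gave general bounds for that model, and Yao and Jafar \cite{YJ} found large gains when the senders have causal state information.

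For the interference channel with entangled transmitters, Hawellek, Mohan, Aghaee, and Deppe \cite{HMAD} derived inner and outer bounds and exhibited a gain on a channel defined by the magic-square game. Their bounds involve optimizations over states of unrestricted dimension, and the example has a game built into its transition law. These results do not say whether entanglement helps on a typical weakly coupled channel, or by how much. The neighborhoods of \cite{QFCWD} are a natural place to ask, because the unassisted sum capacity is known exactly there.

In this paper, we determine the gain to leading order near every regular product channel whose capacity-achieving inputs have full support. Let $f(x)$ be the expected sum of the TIN information densities given the input tuple $x$, evaluated at the optimal TIN input. If $f$ is constant, entanglement is useless. Otherwise, unlimited entanglement among the transmitters increases the sum capacity by
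\begin{equation}\label{eq:intro}
 (1+o(1))\,\frac{\delta^2}{2\ln(1/\delta)}\quad\text{nats},
\end{equation}
where $\delta^2$ is a weighted variance of $f$ and $o(1)$ tends to zero uniformly as the channel approaches the reference. For two users, $\delta^2$ is half the variance of $f$. Thus the local stability of TIN fails for almost every perturbation, even of two binary symmetric links. Arbitrary non-signaling correlations among the transmitters give a gain of order $\delta^2$, so the logarithm in \eqref{eq:intro} reflects a limitation of quantum correlations.

The form of \eqref{eq:intro} has a simple explanation. The state $\sqrt{1-\lambda}\ket{00}+\sqrt\lambda\ket{11}$ can produce two bits with correlation about $2\sqrt\lambda$, which improves the sum rate by an amount of order $\delta\sqrt\lambda$. Each transmitter pays only the entanglement entropy, about $\lambda\ln(1/\lambda)$, to make its measurement outcome a codeword for its message. The coding scheme uses Winter's measurement compression \cite{Winter}. The principle that a small rate can buy a comparatively large benefit from input correlation is due, for cooperating classical encoders, to Noorzad, Effros, and Langberg \cite{NEL}.

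The main work is the converse, which must cover all states and all block measurements. We begin with the erasure genie of \cite{QFCWD} and extract a nonnegative cost that each user pays for correlating its codeword with the other terminals. The genie alone gives the order of the gain, but its noise spoils the constant. We recover the constant with a weak quantum probe of each input symbol. The probe reveals very little about the codeword, yet to leading order it retains all the relevant information about the other transmitters' quantum systems.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:proof} contains the proofs, apart from that of the probe comparison, which is in Appendix~\ref{app:probe}. Section~\ref{sec:conclusion} concludes.

\emph{Notation:} All information quantities are in nats. We write $[K]=\{1,\ldots,K\}$, and the subscript $-i$ refers to all users other than $i$. Distributions are row vectors and channels are row-stochastic matrices. Classical variables are identified with diagonal quantum systems. The symbols $H$ and $I$ denote von Neumann entropy and mutual information, and $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. For a unit vector $\ket\varphi$, we write $\varphi=\ket\varphi\bra\varphi$. The identity operator is $\mathbb I$. Standard facts of quantum information theory can be found in \cite{Wilde}.

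\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and Assisted Sum Capacities}
Fix $K\ge2$. A discrete memoryless interference channel $W$ has finite alphabets $\X_i,\Y_i$ and receiver marginals $W_i(y\mid x)$, where $x=(x_1,\ldots,x_K)$. Transmitter $i$ sends a uniform message $M_i$ to receiver $i$ in $N$ channel uses. The messages are independent, and there is no feedback or input constraint. A rate tuple is achievable if all average error probabilities can be made to vanish. Let $\Csum(W)$ be the unassisted sum capacity. We consider three forms of assistance.

\subsubsection{Entangled transmitters}
Before the messages are chosen, the transmitters share a state on systems $A_1,\ldots,A_K$. The dimensions are finite but may grow arbitrarily with $N$. Transmitter $i$ applies to $A_i$ a positive operator-valued measure (POVM) selected by $M_i$, with outcomes in $\X_i^N$, and sends the outcome. The receivers are classical. The sum capacity is $\CE(W)$.

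\subsubsection{Entanglement among all terminals}
The shared state also includes a system for each receiver, which decodes by a POVM selected by its channel output. The sum capacity is $\CA(W)$.

\subsubsection{Non-signaling transmitters}
The codewords are drawn from a conditional law given $(M_1,\ldots,M_K)$ under which, for each $i$, the law of $X_{-i}^N$ does not depend on $M_i$. The receivers are classical. The sum capacity is $\CNS(W)$.

Clearly $\Csum\le\CE\le\min\{\CA,\CNS\}$. The TIN sum rate at a product input $p'$ is $F_W(p')=\sum_iI_{p'}(X_i;Y_i)$.

\subsection{Regular Product Channels and Interaction Strength}
Let $V=\prod_iV_i(y_i\mid x_i)$ be a product channel with $|\X_i|\ge2$, and put
\begin{equation}
 d(W,V)=\max_{i,x}\tfrac12\|W_i(\cdot\mid x)-V_i(\cdot\mid x_i)\|_1 .
\end{equation}
\begin{definition}
The channel $V$ is \emph{regular} \cite{QFCWD} if every $V_i$ is strictly positive and has full row rank. Each $V_i$ then has a unique capacity-achieving input $\pi_i$. We call $V$ \emph{interior} if every $\pi_i$ has full support.
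\end{definition}
Every regular product of binary-input links is interior. So is every regular product of links whose symmetries act transitively on the inputs.

We use the following result \cite[Theorem~1 and Section~III-D]{QFCWD}. If $V$ is regular and $d(W,V)$ is sufficiently small, then $F_W$ has a unique maximizer $p=(p_i)$, and
\begin{equation}\label{eq:classical}
 \Csum(W)=F^*:=F_W(p).
\end{equation}

From now on, $V$ is regular and interior, and $\eps=d(W,V)$ is sufficiently small. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $V$ and may change from line to line. Since $p\to(\pi_i)$ as $\eps\to0$, we have $p_i(x_i)\ge c$. We also write $p$ for the product law $\prod_ip_i$, and $\|\cdot\|$ for the norm of a function in $L^2(p)$.

Let $B_i(y\mid x_i)$ be the average of $W_i(y\mid x)$ over $p_{-i}$, and let $\nu_i=p_iB_i$. Define
\begin{equation}\label{eq:f}
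 f=\sum_if_i,\qquad
 f_i(x)=\sum_yW_i(y\mid x)\ln\frac{B_i(y\mid x_i)}{\nu_i(y)}.
\end{equation}
Under any joint input law $P$,
\begin{align}\label{eq:MI}
 I_P(X_i;Y_i)&=\E_Pf_i+D(P_{Y_i|X_i}\|B_i\mid P_{X_i})\nonumber\\
 &\quad-D(P_{Y_i}\|\nu_i).
\end{align}
For product inputs $p'$ near $p$, both divergences are quadratic in $p'-p$. Optimality of $p$ therefore gives $\E_p[f\mid X_i]=F^*$ for every $i$. Hence the orthogonal (Hoeffding) decomposition of $f$ in $L^2(p)$ has no singleton terms:
\begin{equation}\label{eq:hoeffding}
 f=F^*+\sum_{S\subseteq[K],\,|S|\ge2}f_S .
\end{equation}
Here $f_S$ depends only on $(x_i)_{i\in S}$ and has zero $p_i$-mean in each of these variables.

\begin{definition}[Interaction strength]
Define $\delta\ge0$ by
\begin{equation}\label{eq:delta}
 \delta^2=\sum_{|S|\ge2}\frac{\|f_S\|^2}{|S|}.
\end{equation}
When $\delta>0$, put $L=\ln(1/\delta)$.
\end{definition}
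Thus $\delta=0$ exactly when $f$ is constant, and $\|f_S\|_\infty\le C\delta$ for $|S|\ge2$. Replacing $W_i$ by $V_i$ in \eqref{eq:f}, with $B_i$ and $\nu_i$ unchanged, changes $f$ by $O(\eps)$ and produces a sum of functions of single inputs. Hence $\delta\le C\eps$.

\subsection{A Comparison Inequality for Weak Probes}
Let $\{\ket0\}\cup\{\ket x:x\in\X\}$ be an orthonormal set. The \emph{probe of strength} $s\in(0,1)$ is the classical--quantum channel
\begin{equation}\label{eq:probe}
 x\longmapsto\ket{\varphi_x}=\sqrt{1-s}\,\ket0+\sqrt s\,\ket x .
\end{equation}
Put $\varphi_{x^N}=\varphi_{x_1}\otimes\cdots\otimes\varphi_{x_N}$.

\begin{lemma}[Probe comparison]\label{lem:probe}
For all $a,b>0$ there is $s_0>0$ with the following property. Let $p$ be a distribution on $\X$ with $\min_xp(x)\ge a$. Let $\Kc$ be a classical channel with $\|w\Kc\|_1\ge b\|w\|_1$ for all real row vectors $w$. Let $0<s\le s_0$ and $\omega=\sum_xp(x)\varphi_x$. Then, for every $N$ and every distribution $P$ on $\X^N$,
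\begin{equation}\label{eq:probecomparison}
 D\Bigl(\sum_{x^N}P(x^N)\varphi_{x^N}\Big\|\,\omega^{\otimes N}\Bigr)
 \le D\bigl(P\Kc^{\otimes N}\big\|(p\Kc)^{\otimes N}\bigr).
\end{equation}
\end{lemma}

The point is that $s_0$ does not depend on $N$. The probe is not a degraded version of any strictly positive classical channel, since its outputs are distinct pure states. Moreover, Tikku, Berta, and Renes \cite{TBR} showed that a classical channel can be less noisy than a pure-state channel for one use and fail to be so for two. For binary linear codes, \eqref{eq:probecomparison} is related by duality to the comparisons between erasures and errors in \cite{Sam,HSS}. Our proof applies to arbitrary input laws.

\subsection{The Entanglement Gain}
\begin{theorem}[Exact asymptotic gain]\label{thm:main}
Let $V$ be a regular, interior $K$-user product channel. There is $\eps_0>0$ such that the following holds whenever $\eps=d(W,V)\le\eps_0$. If $\delta=0$, then $\CE(W)=\Csum(W)$. If $\delta>0$, then
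\begin{equation}\label{eq:main}
 \CE(W)-\Csum(W)
 =\frac{\delta^2}{2L}\left(1+O\Bigl(\eps+\frac{\ln L}{L}\Bigr)\right)>0 .
\end{equation}
\end{theorem}
The estimate is uniform in $W$, so it also covers channels for which $\delta$ is much smaller than $\eps$.

\begin{theorem}[Stronger resources]\label{thm:other}
Under the same assumptions, $\delta=0$ implies $\CA(W)=\CNS(W)=\Csum(W)$. If $\delta>0$, then
\begin{align}
 c\,\delta^2/L&\le\CA(W)-\Csum(W)\le C\delta^2/L,\label{eq:all}\\
 c\,\delta^2&\le\CNS(W)-\Csum(W)\le C\delta^2.\label{eq:ns}
\end{align}
\end{theorem}

To evaluate the gain along a fixed direction, let $W_i^\gamma=V_i+\gamma\Delta_i$, where $\sum_y\Delta_i(y\mid x)=0$. Set
\begin{equation}\label{eq:fDelta}
 f^\Delta(x)=\sum_{i,y}\Delta_i(y\mid x)\ln\frac{V_i(y\mid x_i)}{(\pi_iV_i)(y)}.
\end{equation}
Define $\delta_\Delta$ by \eqref{eq:delta}, using the Hoeffding components of $f^\Delta$ under $\prod_i\pi_i$.

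\begin{corollary}[Generic advantage]\label{cor:generic}
Let $V$ be regular and interior. Then $\CE(W)>\Csum(W)$ for Lebesgue-almost every collection of receiver marginals in a neighborhood of $V$. If $\delta_\Delta>0$, then as $\gamma\downarrow0$,
\begin{equation}\label{eq:ray}
 \CE(W^\gamma)-\Csum(W^\gamma)\sim
 \frac{\delta_\Delta^2\,\gamma^2}{2\ln(1/\gamma)}.
\end{equation}
\end{corollary}

For example, take two binary symmetric links with crossover probability $\alpha\in(0,1/2)$. Change both crossover probabilities to $\alpha-\gamma$ when $x_1=x_2$, and to $\alpha+\gamma$ otherwise. For small $\gamma$, symmetry and uniqueness make $p$ uniform, so the unassisted sum capacity does not change. Here $f-F^*=\pm2\gamma\ln\frac{1-\alpha}\alpha$, and the entanglement gain is asymptotic to
\begin{equation}
 \Bigl(\ln\frac{1-\alpha}{\alpha}\Bigr)^2\frac{\gamma^2}{\ln(1/\gamma)}.
\end{equation}

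\section{Proof of the Main Results}\label{sec:proof}
After two entropy estimates, we prove achievability. The converse then has three steps. The genie bounds the sum rate by the average of $f$ minus a cost. The cost is shown to dominate the dependence between each user's probes and the other transmitters. Finally, a single-letter inequality bounds the average of $f$ in terms of that dependence.

\subsection{Entropy Estimates}
For systems $U,E$ in a state $\rho$ and a reference state $\sigma$ on $U$, write
\begin{equation}
 D(U\|\sigma\mid E)=D(\rho_{UE}\|\sigma\otimes\rho_E)
 =D(\rho_U\|\sigma)+I(U;E).
\end{equation}
This quantity does not increase when a channel is applied to $E$, or when the same channel is applied to $U$ and $\sigma$. It satisfies the chain rule
\begin{equation}\label{eq:chain}
 D(UU'\|\sigma\otimes\sigma'\mid E)
 =D(U\|\sigma\mid E)+D(U'\|\sigma'\mid UE).
\end{equation}
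In particular,
\begin{equation}\label{eq:super}
 \sum_tD(U_t\|\sigma\mid E)\le D(U^N\|\sigma^{\otimes N}\mid E).
\end{equation}

Suppose that a state $\rho$ in dimension $n$ has weight $1-y$ on some unit vector. Measuring in a basis that contains this vector gives
\begin{equation}\label{eq:smallentropy}
 H(\rho)\le y\ln(1/y)+y(1+\ln n).
\end{equation}

The next estimate follows from the integral representation of relative entropy used in \cite{LR}.
\begin{lemma}[Test operators]\label{lem:test}
Let $\rho,\sigma$ be states and $G$ any operator. Suppose that $a,b>0$ satisfy $\tr\sigma GG^\dagger\le a$ and $\tr\rho G^\dagger G\le b$. Then
\begin{equation}\label{eq:testlog}
 D(\rho\|\sigma)\ge\frac{\ln(b/a)-1}{b}\,|\tr(\rho-\sigma)G|^2 .
\end{equation}
If $a=b$, then also $D(\rho\|\sigma)\ge|\tr(\rho-\sigma)G|^2/(2a)$.
\end{lemma}
\begin{proof}
For positive numbers $a,b$,
\begin{equation}\label{eq:scalar}
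 b\ln\frac ba-b+a=(b-a)^2\int_0^\infty\frac{\dd t}{(1+t)^2(a+tb)}.
\end{equation}
Let $(r_j,e_j)$ and $(s_k,e_k')$ be the eigenpairs of $\rho$ and $\sigma$. We have
\[
 D(\rho\|\sigma)=\sum_{j,k}|\langle e_j|e_k'\rangle|^2
 \Bigl(r_j\ln\frac{r_j}{s_k}-r_j+s_k\Bigr).
\]
By \eqref{eq:scalar}, this equals $\int_0^\infty\chi_t(1+t)^{-2}\dd t$, where
\[
 \chi_t=\sum_{j,k}\frac{|\bra{e_j}(\rho-\sigma)\ket{e_k'}|^2}{s_k+tr_j}
\]
and terms with $r_j=s_k=0$ are omitted. Cauchy--Schwarz gives $|\tr(\rho-\sigma)G|^2\le\chi_t(a+tb)$. It remains to bound the integral in \eqref{eq:scalar}. It equals $1/(2a)$ when $a=b$. When $\ln(b/a)>1$, identity \eqref{eq:scalar} shows that it is at least $(\ln(b/a)-1)/b$. Otherwise \eqref{eq:testlog} is trivial.
\end{proof}

\subsection{Achievability}
\begin{lemma}\label{lem:achieve}
Let $P$ be a strictly positive joint input law. Put $\ket\psi=\sum_x\sqrt{P(x)}\ket{x_1}\cdots\ket{x_K}$, and let $\rho_i$ be its $i$th reduced state. With entangled transmitters, all nonnegative rates satisfying
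\begin{equation}
 R_i<I_P(X_i;Y_i)-H(\rho_i),\qquad i\in[K],
\end{equation}
are achievable.
\end{lemma}
\begin{proof}
The transmitters share $\psi^{\otimes N}$. Fix $i$ and write $\ket\psi=\sum_{x_i}\sqrt{P_i(x_i)}\ket{x_i}\ket{\phi_{x_i}}$, where $P_i$ is the marginal of $P$. The state $\bar\phi=\sum_{x_i}P_i(x_i)\phi_{x_i}$ of the other transmitters has entropy $H(\rho_i)$.

Fix $\xi>0$. For each message $m$, draw $J=\lceil e^{N(H(\rho_i)+\xi)}\rceil$ words $x^N(m,j)$ independently from $P_i^{\otimes N}$. The quantum covering lemma \cite{AW,Wilde} states that, for this $J$,
\[
 \E\Bigl\|\frac1J\sum_j\phi_{x^N(m,j)}-\bar\phi^{\otimes N}\Bigr\|_1\longrightarrow0 .
\]
By Uhlmann's theorem, an isometry on transmitter $i$'s share maps $\ket\psi^{\otimes N}$ to a state whose expected distance from
\[
 J^{-1/2}\sum_j\ket j\ket{\phi_{x^N(m,j)}}
\]
tends to zero. The transmitter applies this isometry, measures $j$, and sends $x^N(m,j)$. Outcomes outside $[J]$ are replaced by $1$.

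Average over the codebook. The joint state of the transmitted word and the other transmitters' shares is then within $o(1)$, in trace norm, of the state produced by measuring share $i$ in the standard basis. The $K$ codebooks are independent and the measurements act on different systems. Replacing them one at a time shows that the joint law of the transmitted words is within $o(1)$ of $P^{\otimes N}$.

Receiver $i$ looks for a message having a word whose information density with $Y_i^N$ exceeds $N(I_P(X_i;Y_i)-\xi)$. The transmitted word passes with probability tending to one. Every word of another message is independent of $Y_i^N$, so it passes with probability at most $e^{-N(I_P(X_i;Y_i)-\xi)}$. The union bound completes the proof for small $\xi$.
\end{proof}

Suppose that $\delta>0$, and choose
\begin{equation}
 P=p\,(1+g),\qquad g=\frac1L\sum_{|S|\ge2}\frac{f_S}{|S|}.
\end{equation}
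This is a positive distribution with marginals $p_i$. When $P_{X_i}=p_i$, data processing shows that the first divergence in \eqref{eq:MI} is at least the second. Therefore
\begin{equation}\label{eq:reward}
 \sum_iI_P(X_i;Y_i)\ge\E_Pf=F^*+\frac{\delta^2}{L}.
\end{equation}

Let $\E_i$ denote averaging over $x_i$ under $p_i$. The weight of $\rho_i$ on $\sum_{x_i}\sqrt{p_i(x_i)}\ket{x_i}$ is $\|\E_i\sqrt{1+g}\|^2=1-y_i$, where
\[
 y_i=\|(1-\E_i)\sqrt{1+g}\|^2
 =\frac1{4L^2}\sum_{S\ni i}\frac{\|f_S\|^2}{|S|^2}+O(\delta^3)
\]
and the sum is over $|S|\ge2$. Thus $y=\sum_iy_i=\delta^2/(4L^2)+O(\delta^3)$. By \eqref{eq:smallentropy} and concavity,
\[
 \sum_iH(\rho_i)\le y\ln\frac Ky+Cy
 =\frac{\delta^2}{2L}\left(1+O\Bigl(\frac{\ln L}L\Bigr)\right).
\]
Each $I_P(X_i;Y_i)-H(\rho_i)$ is positive for small $\eps$. Together with \eqref{eq:reward}, Lemma~\ref{lem:achieve} proves the lower bounds in \eqref{eq:main} and \eqref{eq:all}.

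\subsection{Erasure Genie and the Cost of Correlation}
We use the genie of \cite{QFCWD} with retention probability $1/2$. Receiver $i$ observes $Z_i=(Y_i,T_i)$, with law
\begin{align}
 \widetilde W_i(y,y\mid x)&=\tfrac12B_i(y\mid x_i),\nonumber\\
 \widetilde W_i(y,\bot\mid x)&=W_i(y\mid x)-\tfrac12B_i(y\mid x_i).
\end{align}
For small $\eps$ this is a channel with marginal $W_i$. Its $T_i$-marginal $\Kc_i$ depends only on $x_i$: it emits an output of $B_i$ with probability $1/2$ and $\bot$ otherwise. Put $\theta_i=p_i\Kc_i$. The augmented outputs of different users are generated independently given the inputs.

Let $\widetilde B_i$ be the average of $\widetilde W_i$ over $p_{-i}$, and let $\tilde\nu_i=p_i\widetilde B_i$. They assign mass $B_i(y\mid x_i)/2$ and $\nu_i(y)/2$, respectively, to each of $(y,y)$ and $(y,\bot)$. Hence the mean of $\ln(\widetilde B_i/\tilde\nu_i)$ given the input $x$ is $f_i(x)$.

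By regularity, every tensor product $\Kc$ of distinct channels $\Kc_i$ has a right inverse $\Kc^+$ with entries bounded by $C$. Two consequences will be used repeatedly:
\begin{equation}\label{eq:lift}
 \|w\|_1\le C\|w\Kc\|_1,\qquad
 \|\tilde u\|_\infty\le C\|u\|_\infty\ \text{ for }\tilde u=\Kc^+u .
\end{equation}
The function $\tilde u$ of the genie output has conditional mean $u$ given the input.

Now consider a code with any of the three forms of assistance. Let $\Omega$ comprise the receivers' quantum shares, and let it be trivial if there are none. Define the costs
\begin{equation}\label{eq:cost}
 N\kappa_i=D(T_i^N\|\theta_i^{\otimes N}\mid\Omega)
 +I(X_i^N;T_i^N\mid M_i\Omega),
\end{equation}
and put $\kappa=\sum_i\kappa_i$.

In the quantum cases, let $E_i=A_{-i}$ be the other transmitters' shares before measurement. In the non-signaling case, let $E_i=(M_{-i},X_{-i}^N)$. In all cases $M_i$ is independent of $E_i\Omega$, and $T_i^N$ is generated from $X_i^N$ alone. Thus
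\begin{align}\label{eq:leak}
 I(T_i^NM_i;E_i\mid\Omega)&=I(T_i^N;E_i\mid M_i\Omega)\nonumber\\
 &\le I(X_i^N;T_i^N\mid M_i\Omega).
\end{align}
It follows that $D(T_i^N\|\theta_i^{\otimes N}\mid E_i\Omega)\le N\kappa_i$.

More generally, let $\mathcal J\subseteq[K]$. Let $E$ consist of $\Omega$ and, for each user outside $\mathcal J$, either its unmeasured share or its message and codeword. Apply \eqref{eq:chain} over $j\in\mathcal J$. In the $j$th term, the side information can be generated from $E_j\Omega$. Therefore
\begin{equation}\label{eq:groupcost}
 D(T_{\mathcal J}^N\|\theta_{\mathcal J}^{\otimes N}\mid E)
 \le N\sum_{j\in\mathcal J}\kappa_j,
 \qquad\theta_{\mathcal J}=\bigotimes_{j\in\mathcal J}\theta_j .
\end{equation}

\begin{lemma}[Genie-aided converse]\label{lem:genie}
Along any reliable sequence of assisted codes with rates $R_i$,
\begin{equation}\label{eq:genie}
 \sum_iR_i\le\frac1N\sum_t\E f(X_t)-(1-C\eps)\kappa+o(1),
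\end{equation}
where $X_t$ is the input tuple at time $t$.
\end{lemma}
\begin{proof}
Fano's inequality and data processing give
\begin{align}
 NR_i-o(N)&\le I(M_i;Z_i^N\mid\Omega)\nonumber\\
 &=I(M_iX_i^N;Z_i^N\mid\Omega)-I(X_i^N;Z_i^N\mid M_i\Omega).\nonumber
\end{align}
Expanding the entropies in the first term yields
\[
 I(M_iX_i^N;Z_i^N\mid\Omega)
 =\sum_t\E f_i(X_t)-D(Z_i^N\|\tilde\nu_i^{\otimes N}\mid\Omega)+\Xi_i .
\]
Here $\Xi_i$ is the average over $x_i^N$ of
$D(Z_i^N\|\bigotimes_t\widetilde B_i(\cdot\mid x_{i,t})\mid M_i\Omega)$,
evaluated conditionally on $X_i^N=x_i^N$. Since $T_i$ is a function of $Z_i$, the two subtracted terms total at least $N\kappa_i$. It remains to bound $\Xi_i$, which is zero if $\eps=0$.

Fix $x_i$ and regard $\widetilde W_i$ as a matrix with rows indexed by $x_{-i}$. It equals $\mathbf1\widetilde B_i(\cdot\mid x_i)+\Upsilon$, where $\Upsilon$ has zero row sums and entries $O(\eps)$. The entries of $\widetilde B_i$ are at least $c$. Thus, for $\eta=C\eps<1$,
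\[
 \Gamma=\mathbf1\widetilde B_i(\cdot\mid x_i)+\eta^{-1}\Kc_{-i}^+\Upsilon
\]
is stochastic, and
\[
 \widetilde W_i=\eta\,\Kc_{-i}\Gamma+(1-\eta)\mathbf1\widetilde B_i(\cdot\mid x_i).
\]
Given $x_i$, we can therefore simulate $Z_i$ by reading $T_{-i}$ with probability $\eta$. This simulation maps $\theta_{-i}$ to $\widetilde B_i(\cdot\mid x_i)$.

Let $\mathcal S\subseteq[N]$ be the random set of times at which $T_{-i}$ is read, and put $E=M_iX_i^N\Omega$. Data processing and the chain rule give
\begin{align*}
 \Xi_i&\le\E_{\mathcal S}D(T_{-i,\mathcal S}\|\theta_{-i}^{\otimes\mathcal S}\mid E)\\
 &\le\E_{\mathcal S}\sum_{t\in\mathcal S}D(T_{-i,t}\|\theta_{-i}\mid T_{-i}^{t-1}E)\\
 &=\eta D(T_{-i}^N\|\theta_{-i}^{\otimes N}\mid E).
\end{align*}
By \eqref{eq:groupcost}, this is at most $\eta N\kappa$. Sum over $i$.
\end{proof}

If $\delta=0$, then $f\equiv F^*$. Lemma~\ref{lem:genie} and \eqref{eq:classical} prove all the assertions for that case. Assume from now on that $\delta>0$.

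\subsection{The Cost Controls the Probes}
In this subsection only the transmitters are entangled, so $\Omega$ is trivial. Set
\begin{equation}
 s=L^{-2}.
\end{equation}
Let $Q_{i,t}$ be the output of the probe \eqref{eq:probe} on input $X_{i,t}$, and let $\omega_i=\sum_xp_i(x)\varphi_x$. The probes appear only in the analysis.

\begin{lemma}\label{lem:probecost}
For each $i$,
\begin{equation}\label{eq:probecost}
 \frac1N\sum_tD(Q_{i,t}\|\omega_i\mid A_{-i})
 \le\Bigl(1+\frac CL\Bigr)\kappa_i+\delta^3 .
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $i$ and write $E=A_{-i}$. By \eqref{eq:super}, the sum is at most $D(Q^N\|\omega^{\otimes N})+I(Q^N;E)$. For small $\eps$, Lemma~\ref{lem:probe} and \eqref{eq:lift} give
\begin{equation}\label{eq:pc1}
 D(Q^N\|\omega^{\otimes N})\le D(T^N\|\theta^{\otimes N}).
\end{equation}
The probes are pure given $X^N$, so $H(Q^N\mid T^NME)\ge0$. Using \eqref{eq:leak},
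\begin{align}\label{eq:pc2}
 I(Q^N;E)&\le I(T^NM;E)+I(Q^N;E\mid T^NM)\nonumber\\
 &\le I(X^N;T^N\mid M)+\sum_tH(Q_t\mid T^{t-1}M).
\end{align}

Fix a value of $(T^{t-1},M)$. Let $\mu$ be the conditional law of $X_t$, with largest mass $1-\zeta$ at $x^*$. Distinct probe vectors have overlap $1-s$. Hence $\sum_x\mu(x)\varphi_x$ has weight at least $1-2s\zeta$ on $\ket{\varphi_{x^*}}$. From \eqref{eq:smallentropy} and $y\ln(1/y)\le3Ly+\delta^3$, its entropy is at most $C\zeta/L+\delta^3$.

On the other hand, let $\mathbf e_x$ be the point mass at $x$. Pinsker's inequality and \eqref{eq:lift} show that the conditional mutual information between $X_t$ and $T_t$ is at least
\[
 c\sum_x\mu(x)\|\mathbf e_x-\mu\|_2^2=c(1-\|\mu\|_2^2)\ge c\zeta .
\]
Since $I(X^N;T^N\mid M)=\sum_tI(X_t;T_t\mid T^{t-1}M)$, we obtain
\[
 \sum_tH(Q_t\mid T^{t-1}M)\le\frac CL I(X^N;T^N\mid M)+N\delta^3 .
\]
Combine this with \eqref{eq:pc1}, \eqref{eq:pc2}, and \eqref{eq:cost}.
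\end{proof}

\subsection{A Single-Letter Bound on Quantum Correlations}
Divide each interaction term equally among the users it involves:
\begin{equation}\label{eq:h}
 h_i=\sum_{S\ni i,\,|S|\ge2}\frac{f_S}{|S|}.
\end{equation}
Then
\begin{equation}\label{eq:hsum}
 \sum_ih_i=f-F^*,\qquad\sum_i\|h_i\|^2=\delta^2 .
\end{equation}
Moreover, $\|h_i\|_\infty\le C\delta$, and $h_i$ has zero mean in $x_i$ and in $x_{-i}$ separately.

\begin{lemma}\label{lem:single}
Consider an entanglement-assisted code, with or without $\Omega$. Fix $i,t$ and put
\begin{align*}
 d&=D(T_{i,t}\|\theta_i\mid A_{-i}),\qquad
 d'=D(T_{-i,t}\|\theta_{-i}\mid A_i\Omega),\\
 d^Q&=D(Q_{i,t}\|\omega_i\mid A_{-i}).
\end{align*}
If the shared state is pure, there is a complex number $z$ such that
\begin{align}
 \E h_i(X_t)&\le2|z|+C(d+d')/L,\label{eq:s1}\\
 |z|^2&\le d^Q\,\frac{\|h_i\|^2+C(\delta^2+d+d')/L}{2L-C\ln L},\label{eq:s2}\\
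 |z|^2&\le C\delta^2d/L .\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
Write $h=h_i$, $x=x_i$, $x'=x_{-i}$, and $E=A_{-i}$. Take a Schmidt decomposition
\[
 \ket\psi=\sum_a\sqrt{\lambda_a}\ket a\ket a,\qquad\lambda_a>0,
\]
across the cut $A_i\Omega\mid E$, and let $\langle\cdot\rangle$ denote expectation in $\psi$. After averaging over the independent messages, $X_{i,t}$ and $X_{-i,t}$ are the outcomes of POVMs $\{\Lambda_x\}$ and $\{\Lambda'_{x'}\}$ on the two sides. Compress both POVMs to the spans of the Schmidt vectors. This changes none of the quantities in the lemma.

For operators on the two sides,
\begin{equation}\label{eq:schmidt}
 \langle\uo\otimes\go\rangle=\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,\uo_{ab}\go_{ab}.
\end{equation}
Also,
\[
 \langle\go^\dagger\go\rangle=\sum_{a,b}\lambda_b|\go_{ab}|^2,\qquad
 \langle\go\go^\dagger\rangle=\sum_{a,b}\lambda_a|\go_{ab}|^2 .
\]
Define
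\[
 \uo_x=\Lambda_x-p_i(x)\mathbb I,\qquad
 \ho_x=\sum_{x'}h(x,x')\Lambda'_{x'} .
\]
Since $\sum_xp_i(x)\ho_x=0$, we have $\E h(X_t)=\sum_x\langle\uo_x\otimes\ho_x\rangle$.

\emph{A quadratic estimate:} Put $\|\uo\|_*^2=\sum_{a,b}\min\{\lambda_a,\lambda_b\}|\uo_{ab}|^2$. We claim that
\begin{equation}\label{eq:star}
 \|\uo_x\|_*^2\le Cd,\qquad\|\ho_x\|_*^2\le C\delta^2d' .
\end{equation}
Let $u$ have zero $p_i$-mean, put $\uo=\sum_xu(x)\Lambda_x$, and take $\tilde u$ as in \eqref{eq:lift}. Apply Lemma~\ref{lem:test} to $\rho=\rho_{T_{i,t}E}$, $\sigma=\theta_i\otimes\rho_E$, and $G=\tilde u(T_{i,t})\otimes\go$, where
\[
 \go_{ab}=\frac{\min\{\lambda_a,\lambda_b\}}{\sqrt{\lambda_a\lambda_b}}\,\overline{\uo_{ab}} .
\]
Then $\tr\rho G=\|\uo\|_*^2$ and $\tr\sigma G=0$. Both $\tr\sigma GG^\dagger$ and $\tr\rho G^\dagger G$ are at most $\|\tilde u\|_\infty^2\|\uo\|_*^2$. Hence $\|\uo\|_*^2\le2\|\tilde u\|_\infty^2d$. This gives the first part of \eqref{eq:star}. Exchanging the two sides and taking $u=h(x,\cdot)$ gives the second.

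\emph{Splitting by the ratio of Schmidt coefficients:} Set $r=\delta^2L^2<1$. Let $\go_x$ keep the entries $(\ho_x)_{ab}$ with $\lambda_a\le r\lambda_b$, and set its other entries to zero. Then
\[
 \ho_x=\go_x+\go_x^\dagger+\mo_x,
\]
where $\mo_x$ contains the entries with $r<\lambda_a/\lambda_b<1/r$. Note that $\sum_xp_i(x)\go_x=0$. Define
\[
 z=\sum_x\langle\uo_x\otimes\go_x\rangle=\sum_x\langle\Lambda_x\otimes\go_x\rangle .
\]
On the entries of $\mo_x$ we have $\sqrt{\lambda_a\lambda_b}\le r^{-1/2}\min\{\lambda_a,\lambda_b\}$. By \eqref{eq:schmidt}, Cauchy--Schwarz, and \eqref{eq:star},
\[
 |\langle\uo_x\otimes\mo_x\rangle|\le r^{-1/2}\|\uo_x\|_*\|\ho_x\|_*\le C(d+d')/L .
\]
This proves \eqref{eq:s1}. The definition of $\go_x$ also gives
\begin{align}
 &\langle\go_x^\dagger\go_x\rangle\le\langle\ho_x^2\rangle\le C\delta^2,\qquad
 \langle\go_x\go_x^\dagger\rangle\le r\langle\ho_x^2\rangle\le Cr\delta^2,\label{eq:asym}\\
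 &\|(\ho_x-\go_x)\ket\psi\|^2\le\|\ho_x\|_*^2/r\le Cd'/L^2 .\label{eq:tail}
\end{align}

\emph{Testing with the genie:} Let $\tilde u_x$ be the lift \eqref{eq:lift} of the function $\mathbf1\{\cdot=x\}-p_i(x)$. With $\rho,\sigma$ as above, take $G=\sum_x\tilde u_x(T_{i,t})\otimes\go_x$. Then $\tr(\rho-\sigma)G=z$. By \eqref{eq:asym}, Lemma~\ref{lem:test} applies with $a=Cr\delta^2$ and $b=C\delta^2$, using the same constant in both. Since $\ln(1/r)-1\ge L$, this proves \eqref{eq:s3}.

\emph{Testing with the probe:} We first estimate
\[
 v=\sum_x\langle\Lambda_x\otimes\go_x^\dagger\go_x\rangle .
\]
The operator inequality $\ho_x^2\le\sum_{x'}h(x,x')^2\Lambda'_{x'}$, the triangle inequality, and \eqref{eq:tail} give
\[
 \sqrt v\le\sqrt{\E h(X_t)^2}+C\sqrt{d'}/L .
\]
By \eqref{eq:chain}, the divergence of $(T_{i,t},T_{-i,t})$ from $\theta_i\otimes\theta_{-i}$ is at most $d+d'$. Pinsker's inequality and \eqref{eq:lift} therefore give $\|P_{X_t}-p\|_1\le C\sqrt{d+d'}$. Consequently,
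\[
 \E h(X_t)^2\le\|h\|^2+C\delta^2\sqrt{d+d'} .
\]
Now use $(w+w')^2\le(1+1/L)w^2+(1+L)w'^2$ and $\delta^2\sqrt{d+d'}\le\delta^4L+(d+d')/L$. For a suitable $C\ge1$,
\begin{equation}\label{eq:v}
 v\le\bar v:=\|h\|^2+C(\delta^2+d+d')/L .
\end{equation}

Finally, take $\rho=\rho_{Q_{i,t}E}$, $\sigma=\omega_i\otimes\rho_E$, and
\[
 G=\sum_x\ket0\bra x\otimes\go_x .
\]
Direct calculation from \eqref{eq:probe} gives
\begin{align*}
 \tr\rho G&=\sqrt{s(1-s)}\,z,&\tr\sigma G&=0,\\
 \tr\rho G^\dagger G&=sv,&\tr\sigma GG^\dagger&\le Cr\delta^2 .
\end{align*}
Apply Lemma~\ref{lem:test} with $a=Cr\delta^2$ and $b=s\bar v$. Since $\bar v\ge\delta^2/L$, we have $b/a\ge1/(C\delta^2L^5)$. The factors of $s$ cancel, leaving
\[
 d^Q\ge(1-s)\frac{|z|^2}{\bar v}\Bigl(\ln\frac ba-1\Bigr)
 \ge\frac{|z|^2}{\bar v}(2L-C\ln L).
\]
This is \eqref{eq:s2}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
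We may assume that the shared state is pure, by giving a purifying system to transmitter~1. Apply Lemma~\ref{lem:single} for every $i$ and $t$. By \eqref{eq:super} and \eqref{eq:groupcost},
\begin{equation}\label{eq:daverage}
 \frac1N\sum_{i,t}(d+d')\le K\kappa .
\end{equation}
For $\beta\in[1/2,1]$, inequality \eqref{eq:s2} implies
\[
 2|z|\le\beta d^Q+\frac{\bar v}{\beta(2L-C\ln L)}.
\]
Sum over $i$ and average over $t$. Using \eqref{eq:hsum}, \eqref{eq:s1}, \eqref{eq:daverage}, and Lemma~\ref{lem:probecost}, we obtain
\begin{align*}
 \frac1N\sum_t\E f(X_t)-F^*
 &\le\Bigl(\beta+\frac CL\Bigr)\kappa+K\delta^3\\
 &\quad+\frac{(1+C/L)\,\delta^2}{\beta(2L-C\ln L)}.
\end{align*}
Insert this into \eqref{eq:genie}. Choose $\beta=1-C'(\eps+1/L)$, where $C'$ depends only on $V$ and is large enough to make the coefficient of $\kappa$ nonpositive. For small $\eps$ we have $\beta\ge1/2$. The resulting bound no longer depends on the code, and letting $N\to\infty$ gives
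\[
 \CE(W)\le F^*+\frac{\delta^2}{2L}\left(1+O\Bigl(\eps+\frac{\ln L}L\Bigr)\right).
\]
This matches the achievable rate and proves \eqref{eq:main}.
\end{proof}

\subsection{Stronger Resources and Generic Perturbations}
\subsubsection{Upper bounds in Theorem~\ref{thm:other}}
With entanglement among all terminals, purify the state as before and use \eqref{eq:s3} in place of \eqref{eq:s2}. Lemma~\ref{lem:genie}, \eqref{eq:s1}, and \eqref{eq:daverage} give
\[
 \sum_iR_i-F^*-o(1)\le C\delta\sqrt{\kappa/L}-\kappa/2\le C\delta^2/L .
\]
In the non-signaling case, apply \eqref{eq:groupcost} with $\mathcal J=[K]$. Together with \eqref{eq:super}, Pinsker's inequality, and \eqref{eq:lift}, it gives $N^{-1}\sum_t\|P_{X_t}-p\|_1^2\le C\kappa$. Hence
\[
 \sum_iR_i-F^*-o(1)\le C\delta\sqrt\kappa-\kappa/2\le C\delta^2 .
\]

\subsubsection{Non-signaling achievability}
We use a parity box of the kind studied in \cite{BP}. Choose $S$ with $|S|\ge2$ and $\|f_S\|\ge c\delta$, and group the channel uses into blocks of length $\ell$. In each block, a user $i\in S$ has as its input $U_i$ a pair of words $X_i^+,X_i^-$. For a user outside $S$, the input $U_i$ is a single word, which is transmitted directly. All words are independent, with laws $p_i^{\otimes\ell}$. Put
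\[
 \Theta=2^{-|S|}\sum_{t=1}^\ell\sum_{a\in\{\pm1\}^S}
 \Bigl(\prod_{i\in S}a_i\Bigr)f_S\bigl((X_{i,t}^{a_i})_{i\in S}\bigr).
\]
The box returns signs $(a_i)_{i\in S}$ that are uniform subject to $\prod_ia_i=\sgn\Theta$, with $\sgn0=1$. Every proper subset of the signs is uniform whatever the inputs, so the box is non-signaling. User $i\in S$ transmits $X_i^{a_i}$.

The transmitted words of any set of users not containing $S$ have a product law. The words of users outside $S$ are independent of all other words. Thus only $f_S$ contributes to the mean of \eqref{eq:hoeffding}, and
\[
 \sum_{t=1}^\ell\E f(X_t)=\ell F^*+\E|\Theta| .
\]
The variable $\Theta$ is a sum of $\ell$ independent centered terms. Each is bounded by $C\delta$ and has variance $2^{-|S|}\|f_S\|^2$. Therefore
\[
 \E|\Theta|\ge\frac{(\E\Theta^2)^{3/2}}{(\E\Theta^4)^{1/2}}\ge c\delta\sqrt\ell .
\]

Apply TIN to the memoryless block channel with inputs $U_i$. The transmitted word is determined by $U_i$ and at most one bit, and it has law $p_i^{\otimes\ell}$. The block version of \eqref{eq:MI} gives
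\[
 I(U_i;Y_i^\ell)\ge I(X_i^\ell;Y_i^\ell)-\ln2\ge\sum_t\E f_i(X_t)-\ln2 .
\]
The sum rate is therefore at least $F^*+(c\delta\sqrt\ell-K\ln2)/\ell$. Taking $\ell=\lceil C/\delta^2\rceil$ with $C$ large proves the lower bound in \eqref{eq:ns}. This completes the proof of Theorem~\ref{thm:other}.

\subsubsection{Proof of Corollary~\ref{cor:generic}}
Full row rank makes the Hessian of $F_V$ at $(\pi_i)$ negative definite on the tangent space of the product of simplices. By the implicit function theorem, $p$ and $\delta^2$ are real-analytic functions of the receiver marginals near $V$. Along $W^\gamma$, the function $f$ is a sum of functions of single inputs plus $\gamma f^\Delta+O(\gamma^2)$. Hence $\delta=\gamma\delta_\Delta+O(\gamma^2)$, and Theorem~\ref{thm:main} gives \eqref{eq:ray}.

No row of $V_1$ equals $\pi_1V_1$, so the logarithm in \eqref{eq:fDelta} for $i=1$ is nonconstant in $y$ for every $x_1$. By choosing $\Delta_1$, we can thus make $f^\Delta$ any prescribed function. In particular, $\delta^2$ is not identically zero, and its zero set has measure zero.

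\section{Conclusion}\label{sec:conclusion}
Near a regular, interior product channel, TIN remains sum-capacity optimal in the presence of entanglement exactly when the function $f$ in \eqref{eq:f} is constant. Otherwise, entangled transmitters gain $\delta^2/(2\ln(1/\delta))$ nats to leading order. This is attained with independent copies of one weakly entangled state, and no state or block measurement improves the leading term. Non-signaling correlations do better by a factor of order $\ln(1/\delta)$.

We have determined the leading term of the gain, not the assisted capacity of a fixed channel with $\delta>0$. For entangled receivers and for non-signaling transmitters we have determined only its order. The converse also uses the full support of the optimal inputs, and references with unused input letters remain to be treated.

\appendices
\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
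We replace $\Kc$ by a weaker channel with complex Gaussian noise. Subharmonicity then yields a measure $\mu$ that is close to $P$ in relative entropy and satisfies a quadratic bound. This quadratic bound tensorizes for the probe. A different passage from quadratic comparisons to relative entropy is used in \cite{lownoise}.

Let $n=|\X|$, and let $u_0=1,u_1,\ldots,u_{n-1}$ be a real orthonormal basis of $L^2(p)$. Put $u(x)=(u_1(x),\ldots,u_{n-1}(x))$, so that $\|u(x)\|_2^2=1/p(x)-1\le1/a$. Choose $v>0$ and then $s_0\in(0,1)$ such that
\begin{equation}\label{eq:choices}
 e^{8/(av)}-1\le\frac{b^2}2,\qquad
 2\sqrt{s_0}+\frac{s_0}a\le\frac1{1+v}.
\end{equation}

\emph{A weaker Gaussian channel:} Let $\mathsf N$ be the channel $x\mapsto u(x)+\xi$. The coordinates of $\xi$ are independent circularly symmetric complex Gaussians of variance $v$. Its output laws satisfy
\[
 \chi^2(\mathsf N_x\|\mathsf N_{x'})=e^{2\|u(x)-u(x')\|_2^2/v}-1\le b^2/2 .
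\]
By convexity, the same bound holds for $\chi^2(\mathsf N_x\|p\mathsf N)$. For any distribution $p'$ on $\X$, the triangle inequality in $L^2(p\mathsf N)$ and Pinsker's inequality give
\[
 D(p'\mathsf N\|p\mathsf N)\le\chi^2(p'\mathsf N\|p\mathsf N)
 \le\frac{b^2}2\|p'-p\|_1^2\le D(p'\Kc\|p\Kc).
\]
Replace $\mathsf N$ by $\Kc$ one coordinate at a time. At coordinate $t$, use the chain rule and apply this inequality to the conditional law of $X_t$ given all the other outputs. These outputs are classical, so we obtain
\begin{equation}\label{eq:DN}
 D_{\mathsf N}:=D(P\mathsf N^{\otimes N}\|(p\mathsf N)^{\otimes N})
 \le D(P\Kc^{\otimes N}\|(p\Kc)^{\otimes N}).
\end{equation}

\emph{Subharmonicity:} Every real function $g$ on $\X^N$ has a unique expansion
\[
 g(x^N)=\sum_{k\in\{0,\ldots,n-1\}^N}\hat g(k)\prod_tu_{k_t}(x_t).
\]
Let $|k|$ count the nonzero entries of $k$, and define
\[
 \|g\|_v^2=\sum_k(1+v)^{|k|}\hat g(k)^2,
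\]
with inner product $\langle\cdot,\cdot\rangle_v$. Replacing each $u(x_t)$ by a vector in $\mathbb C^{n-1}$ extends $g$ to a polynomial $\tilde g$.

Let $U^N$ be the output of $\mathsf N^{\otimes N}$. Under the input law $p^{\otimes N}$, the monomials of $\tilde g$ are orthogonal, and $\E|\tilde g(U^N)|^2=\|g\|_v^2$. For fixed $x^N$ and $\xi^N$, the map $w\mapsto\tilde g((u(x_t)+w\xi_t)_t)$ is a polynomial in one complex variable. By Jensen's formula, the logarithm of its modulus at $0$ is at most the average of that logarithm over $|w|=1$. The noise law is invariant under multiplication by a phase, so
\[
 \ln|g(x^N)|\le\E\bigl[\ln|\tilde g(U^N)|\bigm|X^N=x^N\bigr].
\]
Average over $P$ and use the variational inequality for relative entropy. Whenever $g>0$ on the support of $P$, this gives
\begin{equation}\label{eq:subharmonic}
 2\E_P\ln g\le D_{\mathsf N}+\ln\|g\|_v^2 .
\end{equation}

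\emph{An auxiliary measure:} Choose $g$ to maximize $\E_P\ln g-\frac12\|g\|_v^2$ among real functions that are positive on the support of $P$. A maximizer exists because the objective tends to $-\infty$ at the boundary and at infinity. Its first-order condition is
\[
 \E_P[g'/g]=\langle g,g'\rangle_v\quad\text{for all }g' .
\]
Taking $g'=g$ shows that $\|g\|_v=1$.

Let $\mu=P/g$ on the support of $P$, and let $\mu=0$ elsewhere. This is a nonnegative measure, not necessarily normalized. Its moments $\hat\mu(k)=\sum_{x^N}\mu(x^N)\prod_tu_{k_t}(x_t)$ equal $(1+v)^{|k|}\hat g(k)$, by the first-order condition. Together with \eqref{eq:subharmonic}, this yields
\begin{equation}\label{eq:mu}
 \sum_k\frac{\hat\mu(k)^2}{(1+v)^{|k|}}=1,\qquad
 D(P\|\mu)=\E_P\ln g\le\frac{D_{\mathsf N}}2 .
\end{equation}

\emph{The quadratic bound:} Work on the span of the vectors $\ket{\varphi_x}$, where $\omega$ is invertible. Put
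\[
 \rho=\sum_{x^N}P(x^N)\varphi_{x^N},\quad
 \tau=\sum_{x^N}\mu(x^N)\varphi_{x^N},\quad
 \sigma=\omega^{\otimes N}.
\]
For $0\le j<n$, define $\Phi_j=\sum_xp(x)u_j(x)\,\omega^{-1/4}\varphi_x\omega^{-1/4}$. Then $\omega^{-1/4}\varphi_x\omega^{-1/4}=\sum_ju_j(x)\Phi_j$, and hence
\begin{equation}\label{eq:gram}
 \tr(\sigma^{-1/4}\tau\sigma^{-1/4})^2=\hat\mu\,\mathsf M^{\otimes N}\hat\mu^{\mathsf T},
 \qquad\mathsf M_{jl}=\tr\Phi_j\Phi_l .
\end{equation}
Since $\Phi_0=\omega^{1/2}$, we have $\mathsf M_{00}=1$ and $\mathsf M_{0j}=0$ for $j\ne0$.

To bound the remaining block, let $w=\sum_{j\ge1}w_ju_j$ have unit norm in $L^2(p)$, and put $\mathsf w=\diag(w(x))$. Let $\mathsf V$ be the matrix with columns $\sqrt{p(x)}\ket{\varphi_x}$, and let $\Pi$ be the projection onto the vector $(\sqrt{p(x)})_x$. Then $\omega=\mathsf V\mathsf V^\dagger$, while
\[
 \mathsf G:=\mathsf V^\dagger\mathsf V=(1-s)\Pi+s\diag(p)\le\Pi+s(\mathbb I-\Pi).
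\]
Operator monotonicity of the square root gives $\mathsf G^{1/2}\le\Pi+\sqrt s\,\mathbb I$. Also $\mathsf V^\dagger\omega^{-1/2}\mathsf V=\mathsf G^{1/2}$ and $\Pi\mathsf w\Pi=0$. Therefore
\begin{align*}
 \sum_{j,l\ge1}w_jw_l\mathsf M_{jl}
 &=\tr(\mathsf w\mathsf G^{1/2}\mathsf w\mathsf G^{1/2})\\
 &\le2\sqrt s\,\tr(\mathsf w^2\Pi)+s\tr\mathsf w^2\\
 &\le2\sqrt s+s/a\le(1+v)^{-1}.
\end{align*}
Thus $0\le\mathsf M\le\diag(1,(1+v)^{-1},\ldots,(1+v)^{-1})$. The same ordering holds for tensor powers. By \eqref{eq:mu} and \eqref{eq:gram},
\begin{equation}\label{eq:quadratic}
 \tr(\sigma^{-1/4}\tau\sigma^{-1/4})^2\le1 .
\end{equation}

\emph{Returning to relative entropy:} We use two standard inequalities. For a state $\rho$ and Hermitian $A$, the Gibbs variational principle gives $H(\rho)+\tr\rho A\le\ln\tr e^A$. For Hermitian $A$ and $B$, the Lie--Trotter formula and the Araki--Lieb--Thirring inequality \cite{Araki} give
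\[
 \tr e^{A+B}\le\tr\bigl(e^{B/4}e^{A/2}e^{B/4}\bigr)^2 .
\]
If $\tau$ is invertible, it follows that
\begin{align*}
 D(\rho\|\sigma)-2D(\rho\|\tau)
 &=H(\rho)+\tr\rho(2\ln\tau-\ln\sigma)\\
 &\le\ln\tr(\sigma^{-1/4}\tau\sigma^{-1/4})^2 .
\end{align*}
For singular $\tau$, apply this to $\tau+\eta\sigma$, use $D(\rho\|\tau+\eta\sigma)\le D(\rho\|\tau)$, and let $\eta\downarrow0$. Now \eqref{eq:quadratic}, data processing, and \eqref{eq:mu} give
\[
 D(\rho\|\sigma)\le2D(\rho\|\tau)\le2D(P\|\mu)\le D_{\mathsf N}.
\]
Together with \eqref{eq:DN}, this proves \eqref{eq:probecomparison}.

\end{document}
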